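\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Root-$n$ Wasserstein Distributionally Robust Policy Evaluation\\ and Learning with Continuous Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust off-policy evaluation bounds the cost of a policy in a population other than the one that produced the data. For KL uncertainty sets, this bound can be estimated efficiently even with continuous contexts. A Wasserstein uncertainty set is harder to handle, because its adversary moves each context to a global maximizer of an unknown, nonconcave function. We show that learning this adversary contributes only a second-order error, with no concavity or margin condition. Suppose that the contexts have, for example, a Gaussian-type density on $\R^d$, and that the mean cost has H\"older smoothness $\beta>2+d/2$. Then, at any fixed radius, the robust value of every smooth policy has a root-$n$, asymptotically normal and efficient estimator, provided that the value is below the trivial bound given by the worst context. The behavior policy and the context density may be unknown and discontinuous. The threshold is sharp: for $\beta<2+d/2$, the root-$n$ rate is unattainable in the minimax sense even if both are known. On bounded context sets, above the same threshold, the estimator attains the locally optimal rate $n^{-\beta/(2\beta+k)}$, where $k$ is the largest codimension of a face charged by the worst-case distribution. We also give regret bounds for policy learning.
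\end{abstract}

\section{Introduction}
A contextual bandit dataset records, for each individual, a context, the action chosen by a behavior policy, and the cost of that action alone. Off-policy evaluation (OPE) uses these records to estimate the average cost of another policy, and off-policy learning (OPL) uses them to choose one. The population in which a policy is deployed is rarely the recorded one. Distributionally robust optimization (DRO) therefore reports the largest average cost over a set of plausible populations. This number is itself an estimate, and it serves as a guarantee only if its error is small and can be quantified.

For Kullback--Leibler (KL) uncertainty sets, the error is well understood. \citet{si2020} obtain the rate $n^{-1/2}$ with a known behavior policy, and \citet{kallus2022} give efficient estimators when it is unknown. \citet{mu2022} separate context shifts from cost shifts, and \citet{mandal2026} studies learning under other reweighting sets. \citet{shen2024} argue that KL sets ignore the geometry of the contexts, and replace them with Wasserstein balls. They recover the rate $n^{-1/2}$, but for a finite context set $\X$ and with an error bound of at least $\sqrt{|\X|/n}$. \citet{luong2026} study minimax policy learning in this factored transport model. \citet{kido2022} transports outcomes while reweighting contexts, and \citet{adjaho2022} transport both jointly. Limit theorems for Wasserstein DRO are available when the loss is known \citep{blanchet2022}. To our knowledge, this literature gives no root-$n$ estimator or efficiency bound when continuous contexts are transported and the cost function must be learned nonparametrically.

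There are reasons to doubt that such an estimator exists. The adversary needs the cost at contexts that were never observed, so the value is not a function of finitely many weighted means of the recorded costs. The argument of \citet{shen2024} bounds the error by the sup-norm error of the cost estimate, which for $\beta$-smooth costs in dimension $d$ is of order $(\log n/n)^{\beta/(2\beta+d)}$. Debiasing would require a second-order expansion. The usual way to obtain one is to assume that the dual variable exceeds the curvature of the cost, so that the inner problem is strongly concave \citep{sinha2018}. This restricts the radius. At larger radii the adversary's map jumps between distant maximizers.

In this paper we show that root-$n$ inference is nevertheless possible, and we find the smoothness it requires. We first prove that the dual objective has a quadratic remainder for every positive dual variable and every continuous cost (Theorem~\ref{thm:smooth}). From this we construct an estimator that, up to a constant factor and a second-order term, performs as well as if the worst-case distribution were given (Theorem~\ref{thm:oracle}). For $\beta>2+d/2$ it is efficient whenever that distribution puts no mass on the boundary, which is always so on $\R^d$ (Theorem~\ref{thm:clt}). Lower bounds show that neither the boundary condition nor the threshold $2+d/2$ can be relaxed (Theorems~\ref{thm:local} and~\ref{thm:lower}). Finally, a pessimistic learner attains the evaluation rate of the best policy in its class (Theorem~\ref{thm:learn}).

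Several ingredients come from other problems. Theorem~\ref{thm:smooth} rests on the fact that a random linear term stabilizes a nonconcave maximization. This fact underlies the analysis of follow-the-perturbed-leader by \citet{agarwal2019} and \citet{suggala2020}; here the context supplies the random term. Our pilot is a multiscale estimator in the manner of \citet{nemirovski1985}. Our weights are the minimax linear weights of \citet{donoho1994}, studied for a given target by \citet{armstrong2018} and \citet{hirshberg2019}. Rates for integrals over a known submanifold appear in \citet{chen2025}. The main lower bound uses moment matching \citep{lepski1999,cai2011}.

\section{Problem definition and preliminaries}
The action set $\A$ is finite. The context set $\X$ is either $\R^d$ or a convex body that is a polytope or has a $C^2$ boundary. We observe $3n$ independent copies of $(X,A,Y)$, where $X\sim P$, $A\sim\pi_0(\cdot|X)$, and $Y=m(X,A)+e$ with $\E[e|X,A]=0$. All of $P$, $\pi_0$ and $m$ are unknown. We write $Qg=\int g\,dQ$, and also use $P$ for the joint law.

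For $g:\X\times\A\to\R$, let $\|g\|_{C^\beta}$ be the usual H\"older norm, maximized over actions. It is the largest of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of those of top order.

\begin{assumption}\label{as:data} The data satisfy the following conditions.
\begin{enumerate}
\item Exploration: $\pi_0(a|x)\ge\mu_0>0$ for all $x$ and $a$.
\item Continuous contexts: $P$ has a density $p>0$ on $\X$. For every $\tau\in(0,1)$ and $D>0$, we have $\int p^\tau<\infty$, and $p(x)/p(z)^{1-\tau}$ is bounded over $x,z\in\X$ with $|x-z|\le D$.
\item Smooth costs: $\|m\|_{C^\beta}\le L$ with $\beta>\max\{2,d/2\}$, and $e$ is $\sigma$-sub-Gaussian given $(X,A)$.
\end{enumerate}
\end{assumption}
On a convex body, the second condition says that $p$ is bounded above and below. On $\R^d$ it covers Gaussian and Laplace densities, multiplied by any measurable factor that is bounded above and below.

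For a policy $\pi$, put $g^\pi(x)=\sum_a\pi(a|x)g(x,a)$. Thus $f=m^\pi$ is the mean cost of $\pi$ at each context.

\begin{definition}
For a fixed radius $\epsilon>0$, the robust value of $\pi$ is
\begin{equation}\label{eq:value}
V(\pi)=\sup\{Qf:\ Q\text{ a distribution on }\X,\ W_2^2(P,Q)\le\epsilon\},
\end{equation}
where $W_2^2$ is the optimal transport cost for $|x-z|^2$.
\end{definition}

\begin{remark}\label{rem:cost}
The factored value of \citet{shen2024} has the form \eqref{eq:value}, with $m$ a worst-case conditional cost. We need a response $Y$ whose conditional mean is $m$. One is available if the costs do not shift. It is also available if the cost is observed directly and may be transported anywhere in $\R$, since a cost radius $\epsilon_c$ then adds the constant $\sqrt{\epsilon_c}$. We do not treat other inner problems.
\end{remark}

The bound $V(\pi)\le\sup f$ holds whatever the population is. We consider policies for which DRO improves on it.

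\begin{assumption}\label{as:policy}
The policy satisfies $\|\pi\|_{C^2}\le L$ and is \emph{$\Delta$-informative}: some $z_0\in\X$ with $|z_0|\le1/\Delta$ has $f(z_0)\ge V(\pi)+\Delta$.
\end{assumption}
Every policy with $V(\pi)<\sup f$ is $\Delta$-informative for some $\Delta>0$. In the upper bounds, constants $c,C$ may depend on $\X,p,|\A|,\mu_0,\beta,L,\sigma,\epsilon,\Delta$, but not otherwise on $m$, $\pi$ or $\pi_0$.

For bounded continuous $f$, strong duality \citep{blanchet2019} gives
\begin{equation}\label{eq:dual}
V(\pi)=\min_{\lambda\ge0}\{\lambda\epsilon+Pu_{f,\lambda}\},\qquad u_{f,\lambda}(x)=\sup_{z\in\X}\{f(z)-\lambda|x-z|^2\}.
\end{equation}
For $\lambda>0$, let $T_{f,\lambda}(x)$ be a maximizer; all selections in the paper are taken to be measurable. Each maximizer $z$ gives a subgradient $2\lambda z$ of the convex function $u_{f,\lambda}+\lambda|\cdot|^2$. Hence, for almost every $x$, the maximizer is unique and $\nabla u_{f,\lambda}(x)=2\lambda(T_{f,\lambda}(x)-x)$. Comparison with $z=x$ gives $|T_{f,\lambda}(x)-x|^2\le2\|f\|_\infty/\lambda$. By dominated convergence, the transport cost $\E|T_{f,\lambda}(X)-X|^2$ is continuous in $(f,\lambda)$, and the derivative of the objective in \eqref{eq:dual} is $\epsilon$ minus this cost.

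\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{as:data} and~\ref{as:policy}, there is a constant $\lambda_0>0$ with $Pu_{f,\lambda_0}\ge V(\pi)+\Delta/2$. Problem \eqref{eq:dual} has a unique minimizer $\lambda^*$, and $\lambda^*\in(\lambda_0,2L/\epsilon]$. The map $T^*=T_{f,\lambda^*}$ has transport cost $\epsilon$, and the law $Q^*$ of $T^*(X)$ attains \eqref{eq:value}.
\end{lemma}
The proof is in Appendix~\ref{app:support}. The rates depend on $Q^*$ through one integer.

\begin{definition}
The \emph{boundary index} $k=k(\pi)$ is $0$ if $Q^*(\partial\X)=0$, and in particular if $\X=\R^d$. Otherwise $k=1$ for a $C^2$ body, while for a polytope $k$ is the largest codimension of a face with positive $Q^*$-mass.
\end{definition}

\section{Wasserstein DRO for efficient policy evaluation}
We begin with a property of the inner maximization that involves no statistics.

\begin{theorem}\label{thm:smooth}
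Let $\mathcal Z\subset\R^d$ be compact, and define $u$ and $T$ by maximizing over $\mathcal Z$. Let $f$ be continuous and $h$ Lipschitz on $\mathcal Z$. For every $\lambda>0$ and every unit cube $I$,
\[
\int_I\big[u_{f+h,\lambda}(x)-u_{f,\lambda}(x)-h(T_{f,\lambda}(x))\big]\,dx\le\frac{d\,\diam(\mathcal Z)}{4\lambda}\Lip(h)^2,
\]
and the integrand is nonnegative.
\end{theorem}
The proof is in Appendix~\ref{app:smooth}. The integrand is the regret of an adversary who optimizes against $f$ when the true cost is $f+h$. At a single context this regret can be of first order in $h$, but its average is always of second order. The proof passes through the log-sum-exp dual used by \citet{shen2024}. It bounds the average curvature of that dual uniformly in the smoothing parameter and the number of support points.

Theorem~\ref{thm:smooth} suggests learning the adversary from a rough cost estimate, and then evaluating the policy carefully against that adversary. For the second task, given a measure $\nu$ on $\X\times\A$ and points $(X_i,A_i)_{i\le n}$, define
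\begin{equation}\label{eq:R}
B(w,\nu)=\sup_{\|g\|_{C^\beta}\le1}\Big|\sum_{i=1}^nw_ig(X_i,A_i)-\nu g\Big|,\qquad
R_n(\nu)=\min_{w\in\R^n}\sqrt{|w|^2+B(w,\nu)^2}.
\end{equation}
For $L=\sigma=1$, $R_n(\nu)$ is the minimax error of linear estimators of $\nu m$ when $\nu$ is known. Under Gaussian noise, it is within an absolute factor of the minimax error of all estimators \citep{donoho1994}.

\paragraph{The estimator.} Split the data into three parts of size $n$.
\begin{enumerate}
\item \emph{Pilot.} For a dyadic cube $K$ with side in $[1/n,1]$ and an action $a$, let $S(K,a)$ index the observations of the first part with $X_i\in K$ and $A_i=a$. Choose $\hat m$ with $\|\hat m\|_{C^\beta}\le L$ and
\[
\Big|\sum_{i\in S(K,a)}\big(Y_i-\hat m(X_i,a)\big)\Big|\le\sigma\sqrt{6|S(K,a)|\log n}\quad\text{for all }K,a.
\]
If there is no such function, take $\hat m=0$. Put $\hat f=\hat m^\pi$.
\item \emph{Adversary.} On the second part, let $\hat\lambda\ge0$ minimize $\lambda\epsilon+n^{-1}\sum_iu_{\hat f,\lambda}(X_i)$. Put $\hat T=T_{\hat f,\hat\lambda}$, or the identity if $\hat\lambda=0$.
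\item \emph{Evaluation.} On the third part, define $\hat\nu g=n^{-1}\sum_ig^\pi(\hat T(X_i))$. Let $\hat w$ attain $\hat R(\pi)=R_n(\hat\nu)$, and return
\begin{equation}\label{eq:est}
\hat V(\pi)=\sum_i\hat w_iY_i+\hat\lambda\Big(\epsilon-\frac1n\sum_i|\hat T(X_i)-X_i|^2\Big).
\end{equation}
\end{enumerate}
The procedure does not use $p$, $\pi_0$, $\Delta$ or $k$. From now on, $R_n$ and the empirical measure $P_n$ refer to the third part. Define $\nu^*$ by $\nu^*g=Q^*g^\pi$, and put
\[
s=\frac{\beta-1}{2\beta+d},\qquad r_n=\Big(\frac{\log n}{n}\Big)^s.
\]

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:data} and~\ref{as:policy} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta-C/n$,
\[
|\hat V(\pi)-V(\pi)|\le C\log(2/\delta)\big(R_n(\nu^*)+r_n^2\big)
\qquad\text{and}\qquad R_n(\nu^*)\le Cn^{-\beta/(2\beta+k)}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:oracle}. The term $R_n(\nu^*)$ is the error of ordinary OPE under a known shift to $Q^*$. The price of not knowing $Q^*$ is $r_n^2$, the square of the rate for estimating $\nabla m$. This price is $o(n^{-1/2})$ exactly when $\beta>2+d/2$. In that range, the error is $O_p(n^{-1/2})$ on $\R^d$ and $O_p(n^{-\beta/(2\beta+1)})$ on any $C^2$ body. Neither exponent depends on the dimension.

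If $k=0$, then $Q^*$ has a density $q^*$ (Lemma~\ref{lem:Q}), although the Wasserstein ball contains singular distributions. We can then define
\[
\gamma(x,a)=\frac{q^*(x)\pi(a|x)}{p(x)\pi_0(a|x)},\qquad
\phi(X,A,Y)=u_{f,\lambda^*}(X)-Pu_{f,\lambda^*}+\gamma(X,A)\big(Y-m(X,A)\big).
\]
Let $\bar V(\pi)$ be the average of \eqref{eq:est} over the three cyclic orders of the parts.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:data} and~\ref{as:policy} hold with $\beta>2+d/2$ and $k=0$. Then $P\phi^2<\infty$ and
\[
\sqrt{3n}\big(\bar V(\pi)-V(\pi)\big)=\frac1{\sqrt{3n}}\sum_{i=1}^{3n}\phi(X_i,A_i,Y_i)+o_p(1)\ \Rightarrow\ N(0,P\phi^2).
\]
The statistic $\Var_{P_n}(u_{\hat f,\hat\lambda})+n\sum_i\hat w_i^2(Y_i-\hat m(X_i,A_i))^2$ is consistent for $P\phi^2$. If $\Var(Y|X,A)$ is bounded away from zero, then $\phi$ is the efficient influence function in the model of all laws that satisfy Assumption~\ref{as:data} for some $L$ and $\sigma$.
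\end{theorem}
The proof is in Appendix~\ref{app:clt}. The theorem yields asymptotically exact Wald intervals whenever $P\phi^2>0$. It is a Wasserstein counterpart of the efficiency result of \citet{kallus2022}. It allows $T^*$ and $q^*$ to be discontinuous, and it needs no estimate of the behavior policy.

\section{Lower bounds for policy evaluation}
We now show that both terms in Theorem~\ref{thm:oracle} are needed. In this section $e\sim N(0,\sigma^2)$, and the estimator may know $p$ and $\pi_0$. The first term is unavoidable near every instance.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:data} and~\ref{as:policy} hold with $\|m\|_{C^\beta}<L$ and boundary index $k$. There are $c>0$ and functions $m_n$, with $\|m_n\|_{C^\beta}\le L$ and $\|m_n-m\|_\infty\to0$, such that every estimator errs by at least $cn^{-\beta/(2\beta+k)}$ with probability at least $1/4$ under $m$ or under $m_n$. Under both, the error of $\hat V(\pi)$ is $O_p(n^{-\beta/(2\beta+k)}+r_n^2)$.
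\end{theorem}

The second term is unavoidable even among instances with a finite efficiency bound.

\begin{theorem}\label{thm:lower}
Fix $\X$, $p$ and $\pi_0$ as in Assumption~\ref{as:data}, a policy $\pi$, and any $\beta>2$. There is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, there are $c,\Delta>0$ with
\[
\inf_{\tilde V}\sup_m\ \mathbb P_m\Big(|\tilde V-V(\pi)|\ge\frac{c\,n^{-2(\beta-1)/(2\beta+d)}}{\log^9n}\Big)\ge\frac14
\]
for all large $n$. The supremum is over the $m$ with $\|m\|_{C^\beta}\le L$ for which $\pi$ is $\Delta$-informative and $k=0$.
\end{theorem}
Both proofs are in Appendix~\ref{app:lower}. For smooth policies and $\beta>\max\{2,d/2\}$, Theorems~\ref{thm:oracle} and~\ref{thm:lower} identify the minimax rate over this class, up to logarithmic factors, as
\[
n^{-1/2}+n^{-2(\beta-1)/(2\beta+d)}.
\]
Since H\"older classes are nested, the root-$n$ rate is impossible for every $\beta<2+d/2$. In the hard instances, the curvature of the cost almost cancels that of the transport penalty. A thin slab of contexts is then spread over a wide region, and its destinations react nonsmoothly to bumps in the cost that the data cannot resolve.

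\section{Wasserstein DRO for policy learning}
Let $\Pi$ be a finite class and let $\pi^*$ minimize $V$ over it. Policies can have different boundary indices, so some are much harder to evaluate than others. The statistic $\hat R(\pi)$ measures this difficulty. Following the pessimism principle, put $t=\log(8|\Pi|/\delta)$ and
\[
\hat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \big\{\hat V(\pi)+(L+\sigma\sqrt{2t})\hat R(\pi)\big\}.
\]

\begin{theorem}\label{thm:learn}
Let Assumption~\ref{as:data} hold, and let every $\pi\in\Pi$ satisfy Assumption~\ref{as:policy}. If $n\ge Ct$, then with probability at least $1-\delta-C/n$,
\[
V(\hat\pi)-V(\pi^*)\le C\sqrt{t\log(2/\delta)}\,\big(n^{-\beta/(2\beta+k(\pi^*))}+r_n^2\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:learn}. Only the index of the best policy enters the bound. Infinite classes can be replaced by nets, because $|V(\pi)-V(\pi')|\le L\sup_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$. For example, take $\X=\R^d$ and $\beta>2+d/2$, and suppose that the policies depend on a bounded $q$-dimensional parameter in a way that is Lipschitz for this distance. A net of mesh $1/n$ gives regret $O_p(\sqrt{q\log n/n})$.

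\section{Conclusion}
We showed that, above the smoothness threshold $2+d/2$, the Wasserstein robust value of a smooth, informative policy can be estimated at the same rate as its value under a known shift. On $\R^d$ this gives efficient root-$n$ inference, and below the threshold that rate is unattainable. At the threshold itself, our bounds match only up to logarithmic factors. We have not treated discontinuous policies or the general cost shifts of Remark~\ref{rem:cost}. The results are statistical: the estimator solves global maximization problems in dimension $d$, and we make no claim about its running time.

\appendix
\section{Proofs for Off-Policy Evaluation}
\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
The integrand is nonnegative because $T_{f,\lambda}(x)$ is a candidate in the maximum that defines $u_{f+h,\lambda}(x)$. Let $M$ be the claimed bound and $F(t)=\int_Iu_{f+th,\lambda}$. We show that $F(t)-Mt^2$ is concave.

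Suppose first that $\mathcal Z$ is finite. For $\eta>0$, put
\[
U(t,x)=\frac1\eta\log\sum_{z\in\mathcal Z}\exp\big\{\eta\big(f(z)+th(z)-\lambda|x-z|^2\big)\big\}.
\]
Let $Z$ be a random point of $\mathcal Z$ with probabilities proportional to the summands. Differentiation gives
\[
\partial_t^2U=\eta\Var h(Z),\qquad\partial_{x_j}\E Z_j=2\lambda\eta\Var Z_j.
\]
With an independent copy $Z'$, we have $\Var h(Z)=\frac12\E(h(Z)-h(Z'))^2\le\Lip(h)^2\sum_j\Var Z_j$. Therefore
\[
\partial_t^2U\le\frac{\Lip(h)^2}{2\lambda}\sum_{j=1}^d\partial_{x_j}\E Z_j.
\]
The mean $\E Z_j$ stays in an interval of length $\diam(\mathcal Z)$. Integrating first in $x_j$ gives $\int_I\partial_{x_j}\E Z_j\le\diam(\mathcal Z)$. Hence $\int_IU(t,x)\,dx-Mt^2$ is concave. Concavity is preserved as $\eta\to\infty$, and then as finite sets increase to a dense subset of a general $\mathcal Z$.

It follows that $F(1)\le F(0)+F'(0+)+M$. Wherever the maximizer for $f$ is unique, $(u_{f+th,\lambda}-u_{f,\lambda})/t$ tends to $h\circ T_{f,\lambda}$. This holds almost everywhere, so bounded convergence gives $F'(0+)=\int_Ih\circ T_{f,\lambda}$. \qed

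\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
We write $V=V(\pi)$ and assume that $n$ is large, which the term $C/n$ allows. Let $I$ range over the half-open unit lattice cubes that meet $\X$. Let $I^D$ be the set of points of $\X$ within distance $D$ of $I$, and put $\bar p_I=\sup_{I\cap\X}p$ and $p_I=\inf_{I^1}p$. By Assumption~\ref{as:data}, $p$ is bounded and, for each $\tau\in(0,1)$,
\begin{equation}\label{eq:tails}
\bar p_I\le C_\tau\,p_{I'}^{1-\tau}\ \text{ for $I,I'$ at bounded distance},\qquad\sum_I\bar p_I^{\,\tau}<\infty.
\end{equation}
The second statement follows from the first and the integrability of powers of $p$.

Fix $D=\sqrt{2(L+1)/\lambda_0}$ and put $\En(h)=\sum_I\bar p_I\Lip(h|_{I^D})^2$. Suppose that $\lambda\ge\lambda_0$ and that the continuous functions $g$ and $g+h$ are bounded by $L+1$. For $x\in I\cap\X$, their maximizers lie in $I^D$. Applying Theorem~\ref{thm:smooth} with $\mathcal Z=I^D$ and summing over $I$ gives
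\begin{equation}\label{eq:quad}
0\le P\big[u_{g+h,\lambda}-u_{g,\lambda}-h\circ T_{g,\lambda}\big]\le C_0\En(h).
\end{equation}

We use five lemmas, proved in Appendix~\ref{app:support}. The first controls an adversary who has the wrong cost and the wrong dual variable.

\begin{lemma}\label{lem:adv}
Let $\tilde f$ be Lipschitz with $|\tilde f|\le L$, and let $\tilde\lambda\ge\lambda_0$. Let $\tilde Q$ be the law of $T_{\tilde f,\tilde\lambda}(X)$, and $\tilde\epsilon$ the transport cost of this map. Put
\[
\Lambda=\tilde Qf+\tilde\lambda(\epsilon-\tilde\epsilon),\qquad
\omega=C_0\En(f-\tilde f)+|\tilde\lambda-\lambda^*|\,|\tilde\epsilon-\epsilon|.
\]
Then $-\omega\le V-\Lambda\le C_0\En(f-\tilde f)$. Moreover, $|(\tilde Q-Q^*)h|\le\omega+C_0\En(h)$ for every Lipschitz $h$ with $|h|\le1$.
\end{lemma}

For a sufficiently large constant $C_1$, define
\begin{align*}
\G_n&=\Big\{g:\ \|g\|_{C^\beta}^2+\sum_ig(X_i,A_i)^2\le1\Big\},\\
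\F_n&=\big\{g:\ \|g\|_{C^\beta}\le1,\ \ |g|+|\nabla g|\le C_1r_np_I^{-s}\text{ on }(I\cap\X)\times\A\text{ for all }I\big\}.
\end{align*}
The class $\G_n$ depends on the third part of the data, while $\F_n$ is deterministic.

\begin{lemma}\label{lem:class}
(i) $R_n(\nu)=\sup_{g\in\G_n}\nu g$. (ii) Every $g\in\F_n$ has $\En(g^\pi)\le Cr_n^2$ and $\sum_I\bar p_I\sup_{I^D}|g^\pi|\le Cr_n$. (iii) With probability at least $1-C/n$, we have $(\hat m-m)/(2L)\in\F_n$ and $\G_n\subset\F_n$.
\end{lemma}

\begin{lemma}\label{lem:Q}
With probability at least $1-C/n$, $R_n(\nu^*)\le Cn^{-\beta/(2\beta+k)}$. If $k=0$, then $Q^*$ has a density and $\gamma(x,a)\le Cp(x)^{-1/8}$.
\end{lemma}

\begin{lemma}\label{lem:emp}
Uniformly over policies and maps $T:\X\to\X$ with $|T(x)-x|\le D$, we have $\E\sup_{g\in\F_n}|(P_n-P)(g^\pi\circ T)|=o(n^{-1/2})$. If $k=0$, then also $\E\sup_{g\in\F_n}|(P_n-P)(\gamma g)|=o(n^{-1/2})$.
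\end{lemma}

\begin{lemma}\label{lem:mult}
Condition on a first part for which $(\hat m-m)/(2L)\in\F_n$, and let $\hat\epsilon=\int|\hat T(x)-x|^2dP$. With probability at least $1-2e^{-cn}$, $\hat\lambda\in[\lambda_0,2L/\epsilon]$. Outside a further event of probability $\delta$, $|\hat\epsilon-\epsilon|\le C\sqrt{\log(2/\delta)/n}$. For a fixed instance, $\hat\lambda\to\lambda^*$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $t=\log(2/\delta)$. Apply Lemma~\ref{lem:adv} to $(\hat f,\hat\lambda)$, and write $\hat Q$ for the resulting law. On the events of Lemmas~\ref{lem:class} and~\ref{lem:mult},
\[
|\Lambda-V|\le\omega\le C\big(r_n^2+\sqrt{t/n}\big).
\]
Let $\tilde u(x)=f(\hat T(x))-\hat\lambda|\hat T(x)-x|^2$. Then $|\tilde u|\le3L$ and $\Lambda=\hat\lambda\epsilon+P\tilde u$. From \eqref{eq:est},
\begin{equation}\label{eq:decomp}
\hat V-V=(\Lambda-V)+(P_n-P)\tilde u+\Big(\sum_i\hat w_im(X_i,A_i)-\hat\nu m\Big)+\sum_i\hat w_ie_i.
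\end{equation}
Condition on the first two parts. In absolute value, the second term is at most $C\sqrt{t/n}$ by Hoeffding's inequality, and the third is at most $LB(\hat w,\hat\nu)\le L\hat R$. The weights do not depend on the responses of the third part, so the fourth is at most $C\sqrt t\,|\hat w|\le C\sqrt t\,\hat R$.

It remains to bound $\hat R$. By Lemma~\ref{lem:class},
\[
\hat R\le R_n(\nu^*)+\sup_{g\in\F_n}(\hat Q-Q^*)g^\pi+\sup_{g\in\F_n}(P_n-P)(g^\pi\circ\hat T).
\]
Lemma~\ref{lem:adv} bounds the middle term, giving
\begin{equation}\label{eq:Rhat}
\hat R\le R_n(\nu^*)+\omega+Cr_n^2+\sup_{g\in\F_n}(P_n-P)(g^\pi\circ\hat T).
\end{equation}
By Lemma~\ref{lem:emp} and McDiarmid's inequality, the last term is at most $C\sqrt{t/n}$. We choose the constants so that each of the four deviation bounds fails with probability at most $\delta/4$. Constant functions in $\G_n$ show that $R_n(\nu^*)\ge(n+1)^{-1/2}$, and the first claim follows. The second is Lemma~\ref{lem:Q}.
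\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
Lemma~\ref{lem:Q} gives $P\gamma^2<\infty$, so $P\phi^2<\infty$. Since $r_n^2=o(n^{-1/2})$ and $\hat\lambda\to\lambda^*$, we have $\omega=o_p(n^{-1/2})$.

\emph{The weights.} Write $\gamma_i=\gamma(X_i,A_i)$. For $g\in\G_n$, Cauchy--Schwarz gives
\[
\nu^*g=P(\gamma g)\le\sqrt{P_n\gamma^2/n}+(P-P_n)(\gamma g).
\]
By Lemma~\ref{lem:emp} and \eqref{eq:Rhat}, $n\hat R^2\le P\gamma^2+o_p(1)$. In particular $B(\hat w,\hat\nu)\to0$.

Fix $g$ with finite $C^\beta$ norm. Lemma~\ref{lem:adv} with $h=\tau g^\pi$ gives $|(\hat Q-Q^*)g^\pi|\le\omega/\tau+C_0\tau\En(g^\pi)$ for every small $\tau>0$. Hence $\hat Qg^\pi\to\nu^*g$, and so $\sum_i\hat w_ig(X_i,A_i)\to P(\gamma g)$ in probability. Such $g$ are dense in $L^2(P)$, and
\[
\Big|\sum_i\hat w_i(\gamma-g)(X_i,A_i)\Big|\le\sqrt n\,\hat R\,\sqrt{P_n(\gamma-g)^2}.
\]
Thus $\sum_i\hat w_i\gamma_i\to P\gamma^2$. It follows that the nonnegative quantity
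\begin{equation}\label{eq:weights}
\frac1n\sum_i(n\hat w_i-\gamma_i)^2+nB(\hat w,\hat\nu)^2=n\hat R^2-2\sum_i\hat w_i\gamma_i+P_n\gamma^2
\end{equation}
is $o_p(1)$.

\emph{The expansion.} By \eqref{eq:weights}, the third term of \eqref{eq:decomp} is $o_p(n^{-1/2})$. By conditional Chebyshev, the fourth is $P_n(\gamma e)+o_p(n^{-1/2})$. For $x\in I\cap\X$,
\[
|\tilde u(x)-u_{f,\lambda^*}(x)|\le2\sup_{I^D}|\hat f-f|+D^2|\hat\lambda-\lambda^*|,
\]
and the same bound holds for $u_{\hat f,\hat\lambda}$ in place of $\tilde u$. These bounded functions therefore converge to $u_{f,\lambda^*}$ in $L^2(P)$. They are independent of the third part, so the second term of \eqref{eq:decomp} is $(P_n-P)u_{f,\lambda^*}+o_p(n^{-1/2})$. Averaging over the three orders proves the expansion.

\emph{The variance.} The same convergence handles $\Var_{P_n}(u_{\hat f,\hat\lambda})$. By \eqref{eq:weights} and conditional Markov, $n^{-1}\sum_i(n\hat w_i-\gamma_i)^2(Y_i-\hat m(X_i,A_i))^2\to0$. By Lemma~\ref{lem:class}(iii) and dominated convergence, $P_n[\gamma^2(\hat m-m)^2]\to0$. So the second part of the variance estimator tends to $P(\gamma^2e^2)$, as required.

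\emph{Efficiency.} Let $\bar e$ be the conditionally centered truncation of $e$ at a high level, and put $\chi=\bar e/\E[\bar ee|X,A]$. As the level grows, the denominator tends uniformly to $\Var(Y|X,A)$, so $\chi$ is bounded for each high level. Take a bounded centered function $v(X)$ and a function $g$ with finite $C^\beta$ norm. Multiply $p$ by $1+tv$, and the conditional law of $Y$ by $1+tg\chi$. This submodel has score $v+g\chi$ and mean cost $m+tg$.

By \eqref{eq:quad}, its dual objective is
\[
\lambda\epsilon+Pu_{f,\lambda}+t\,P\big[vu_{f,\lambda}+g^\pi\circ T_{f,\lambda}\big]+O(t^2),
\]
uniformly in $\lambda\ge\lambda_0$. The coefficient of $t$ is continuous in $\lambda$, and $\lambda^*$ is unique. The derivative of the value at $t=0$ is therefore
\[
P(vu_{f,\lambda^*})+P(\gamma g)=P[\phi\,(v+g\chi)].
\]
The same computation applies to finite sums of such scores. Their closure contains $\phi$: take $v=u_{f,\lambda^*}-Pu_{f,\lambda^*}$, let the truncation level grow, and let $g\to\gamma\Var(Y|X,A)$ in $L^2(P)$. Thus $\phi$ lies in the tangent space and represents the derivative along these submodels, so $P\phi^2$ is their information bound \citep[Theorem~25.20]{vdv1998}. The expansion attains this bound. \qed

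\section{Proofs of Supporting Lemmas}\label{app:support}
\subsection{Proof of Lemma~\ref{lem:dual}}
We have $u_{f,\lambda}(x)\ge f(z_0)-\min\{2L,\lambda|x-z_0|^2\}$. Choose $\lambda_0$ so that $\E\min\{2L,\lambda_0(|X|+1/\Delta)^2\}\le\Delta/2$. This gives the first claim. Since $u_{f,\lambda}$ decreases in $\lambda$, every minimizer exceeds $\lambda_0$. Since $|u_{f,\lambda}|\le L$, every minimizer is at most $2L/\epsilon$. The derivative vanishes there, so the transport cost is $\epsilon$ and $\E f(T_{f,\lambda}(X))=V$.

Suppose that $\lambda_1\ne\lambda_2$ are minimizers, and put $T=T_{f,\lambda_1}$. Then
\[
\E\big[f(T(X))-\lambda_2|T(X)-X|^2\big]=V-\lambda_2\epsilon=Pu_{f,\lambda_2},
\]
so $T=T_{f,\lambda_2}$ almost everywhere. The locally Lipschitz function $u_{f,\lambda_1}/\lambda_1-u_{f,\lambda_2}/\lambda_2$ then has zero gradient almost everywhere, and is constant on $\X$. It equals $(1/\lambda_1-1/\lambda_2)f\circ T$ almost everywhere, so $f\circ T=V$ almost everywhere. As $f\le f\circ T$, this contradicts $f(z_0)>V$. \qed

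\subsection{Proof of Lemma~\ref{lem:adv}}
By \eqref{eq:dual} and \eqref{eq:quad},
\[
V\le\tilde\lambda\epsilon+Pu_{f,\tilde\lambda}\le\tilde\lambda\epsilon+Pu_{\tilde f,\tilde\lambda}+\tilde Q(f-\tilde f)+C_0\En(f-\tilde f)=\Lambda+C_0\En(f-\tilde f).
\]
The gap $G=Pu_{f,\lambda^*}-(\tilde Qf-\lambda^*\tilde\epsilon)$ is nonnegative, and equals $V-\Lambda+(\tilde\lambda-\lambda^*)(\epsilon-\tilde\epsilon)$. This gives both $V-\Lambda\ge-\omega$ and $G\le\omega$. A second use of \eqref{eq:quad} gives
\[
\tilde Q(f+h)-\lambda^*\tilde\epsilon\le Pu_{f+h,\lambda^*}\le Pu_{f,\lambda^*}+Q^*h+C_0\En(h).
\]
Thus $(\tilde Q-Q^*)h\le G+C_0\En(h)$, and the same holds for $-h$. \qed

\subsection{Proof of Lemma~\ref{lem:class}}
(i) For any $w$ and $g$, we have $\nu g\le B(w,\nu)\|g\|_{C^\beta}+|w|(\sum_ig(X_i,A_i)^2)^{1/2}$. So the supremum is at most $R_n(\nu)$. Conversely, regard $\nu$ as a functional on the subspace $\{(g,(g(X_i,A_i))_i)\}$ of $C^\beta\oplus_2\R^n$. Its norm is the supremum. By Hahn--Banach it has an extension $(\ell,w)$ of the same norm, and $\|\ell\|=B(w,\nu)$.

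(ii) On the convex set $I^D$, \eqref{eq:tails} gives $|g^\pi|+|\nabla g^\pi|\le Cr_n\bar p_I^{\,-s/(1-\tau)}$. Since $2s<1$, we can choose $\tau$ with $2s/(1-\tau)<1$. Both sums then converge by \eqref{eq:tails}.

(iii) In either the first or the third part, consider the pairs $(K,a)$ with $n\,\mathbb P(X\in K,A=a)\ge24\log n$. There are $O(n\log n)$ of them. By Chernoff's bound, with probability at least $1-C/n$, each $S(K,a)$ has at least half its expected size. Call this the design event.

On this event we prove a local estimate. Let $z\in I\cap\X$, and let $b\le1$ satisfy $np_Ib^d\ge C_2\log n$ for a large constant $C_2$. For every $g$ and $a$, we claim that some dyadic cube $K\subset\X$, contained in the ball of radius $b$ about $z$, has $|S(K,a)|\ge cnp_Ib^d$ and
\begin{equation}\label{eq:local}
|g(z,a)|+b|\nabla g(z,a)|\le Cb^\beta\|g\|_{C^\beta}+\frac{C}{|S(K,a)|}\Big|\sum_{i\in S(K,a)}g(X_i,a)\Big|.
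\end{equation}
Indeed, the intersection of that ball with $\X$ contains a dyadic cube $K_0$ of side at least $cb$. The Taylor polynomial $\mathsf p$ of $g(\cdot,a)$ at $z$ approximates it there within $Cb^\beta\|g\|_{C^\beta}$. By equivalence of norms on polynomials, $|\mathsf p|+b|\nabla\mathsf p|\le C\sup_{K_0}|\mathsf p|$ throughout the ball. So $K_0$ has a dyadic subcube $K$, of side at least $c'b$, on which $\mathsf p$ has constant sign and modulus at least $\frac12\sup_{K_0}|\mathsf p|$. The design event gives the bound on $|S(K,a)|$, and averaging over $S(K,a)$ gives \eqref{eq:local}.

There are $O(n\log n)$ nonempty sets $S(K,a)$. By the sub-Gaussian tail bound, $m$ is feasible in Step~1 with probability at least $1-C/n$. In that case $g=(\hat m-m)/(2L)$ has $\|g\|_{C^\beta}\le1$, and its sums over the sets $S(K,a)$ are at most $C\sqrt{|S(K,a)|\log n}$ in absolute value. By Cauchy--Schwarz, every $g\in\G_n$ has the same properties on the third part.

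Take $b=(C_2\log n/(np_I))^{1/(2\beta+d)}$. If $b\le1$, then \eqref{eq:local} applies and gives $|g|+|\nabla g|\le Cb^{\beta-1}$. If $b>1$, this follows from $\|g\|_{C^\beta}\le1$. Hence $g\in\F_n$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}
The map $\Phi(z)=z-\nabla f(z)/(2\lambda^*)$ is $C$-Lipschitz. If $T^*(x)=z$, the first-order condition gives $x\in\Phi(z)+N(z)$, where $N(z)$ is the normal cone of $\X$ at $z$. Also $|x-z|\le D$.

For a Borel set $E$ in the interior of $\X$, the preimage of $E$ under $T^*$ lies in $\Phi(E)$, which has volume at most $C|E|$. By Assumption~\ref{as:data}, $Q^*$ has a density at most $Cp^{7/8}$ in the interior. This proves the claim about $\gamma$.

Now take a ball of radius $b\le1$. Intersect it with a relatively open face of codimension $j$, or with a $C^2$ boundary, in which case put $j=1$. The normal space is constant on a face, and the unit normal is Lipschitz on a $C^2$ boundary. So the preimage of the intersection lies within $Cb$ of a bounded piece of a $j$-dimensional affine space, and has volume at most $Cb^{d-j}$. Only $j\le k$ carries mass. Hence
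\[
Q^*(I)\le Cp_I^{7/8},\qquad Q^*\{z\in I:|z-y|\le b\}\le Cp_I^{7/8}b^{d-k}\quad\text{for all }y.
\]

Work on the design event, and let $g\in\G_n$. If $p_I\ge n^{-3/4}$, take $b=(np_I)^{-1/(2\beta+k)}$. This is admissible in \eqref{eq:local} because $2\beta>d$. For $z\in I\cap\X$, Cauchy--Schwarz gives
\[
|g^\pi(z)|\le Cb^\beta+C\Big(\frac1{np_Ib^d}\sum_{i:\,|X_i-z|\le b}g(X_i,A_i)^2\Big)^{1/2}.
\]
Integrating, and using Cauchy--Schwarz again with $\sum_ig(X_i,A_i)^2\le1$, we obtain
\[
\int_I|g^\pi|\,dQ^*\le Cp_I^{7/8}\big(b^\beta+(np_Ib^k)^{-1/2}\big)\le Cp_I^{3/8}n^{-\beta/(2\beta+k)}.
\]
These terms are summable by \eqref{eq:tails}. The remaining cubes have total $Q^*$-mass at most $Cn^{-9/16}\sum_Ip_I^{1/8}=o(n^{-1/2})$. Lemma~\ref{lem:class}(i) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:emp}}
Split each empirical process according to the cube $I$ that contains $X$. The piece for $I$ depends only on the restriction of $g$ to $I^D\times\A$. These restrictions have sup-norm entropy at most $C\tau^{-d/\beta}$ at scale $\tau$ \citep[Theorem~2.7.1]{vw1996}. Their sup norms are at most a number $\delta_{n,I}\le1$, which tends to zero for each $I$.

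Both $P(I)$ and $\E[\gamma^2\mathbf 1\{X\in I\}]$ are at most $C\bar p_I^{\,3/4}$. Symmetrization and Dudley's entropy bound therefore bound the expected supremum of the piece by
\[
Cn^{-1/2}\bar p_I^{\,3/8}\int_0^{\delta_{n,I}}\tau^{-d/(2\beta)}\,d\tau.
\]
The integral is finite because $\beta>d/2$. Sum over $I$, and use \eqref{eq:tails} and dominated convergence. \qed

\subsection{Proof of Lemma~\ref{lem:mult}}
For $\lambda\ge\lambda_0$, Lemma~\ref{lem:class}(ii) gives $P|u_{\hat f,\lambda}-u_{f,\lambda}|\le Cr_n$. By Hoeffding's inequality, with probability at least $1-2e^{-cn}$, the empirical mean of $u_{\hat f,\lambda}$ is within $\Delta/8$ of $Pu_{f,\lambda}$ at both $\lambda_0$ and $\lambda^*$. The empirical objective is then at least $V+3\Delta/8$ on $[0,\lambda_0]$, and at most $V+\Delta/8$ at $\lambda^*$. So $\hat\lambda>\lambda_0$, and $\hat\lambda\le2L/\epsilon$ as in Lemma~\ref{lem:dual}. The empirical objective is convex and converges pointwise in probability on $[\lambda_0,\infty)$. Since $\lambda^*$ is unique, $\hat\lambda\to\lambda^*$.

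Let $c_\lambda^-(x)$ and $c_\lambda^+(x)$ be the smallest and largest values of $|z-x|^2$ over the maximizers for $(\hat f,\lambda)$. Adding the two optimality inequalities shows that $c^-_\lambda\ge c^+_{\lambda'}$ when $\lambda<\lambda'$. The functions $c_\lambda^\pm$ with $\lambda\ge\lambda_0$ are bounded by $D^2$ and have nested subgraphs, which form a class of VC dimension at most one. With probability at least $1-\delta$, their empirical means are therefore uniformly within $C\sqrt{\log(2/\delta)/n}$ of their expectations. Optimality of $\hat\lambda$ places $\epsilon$ between the empirical means of $c^-_{\hat\lambda}$ and $c^+_{\hat\lambda}$. Both functions have $P$-mean $\hat\epsilon$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:local}}
Put $b=n^{-1/(2\beta+k)}$ and $m_n(x,a)=m(x,a)+h(x)$, with $h$ as follows. If $k=0$, let $F=\X$ and $h=c_1b^\beta$. Otherwise let $F$ be a face of codimension $k$, or the $C^2$ boundary, with $Q^*(F)>0$. In that case, let $h$ be $c_1b^\beta$ times the indicator of the $2b$-neighborhood of $F$, mollified at scale $b$.

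In both cases $h\ge0$, $h=c_1b^\beta$ on $F$, $\|h\|_{C^\beta}\le Cc_1$ and $Ph^2\le Cc_1^2/n$. For small $c_1$, we have $\|m_n\|_{C^\beta}\le L$, and by Pinsker's inequality the two laws of the data are within $1/2$ in total variation. Since $Q^*$ remains feasible, the value increases by at least $c_1b^\beta Q^*(F)$. Le Cam's two-point inequality gives the lower bound.

For large $n$, the policy is $\Delta/2$-informative under both $m$ and $m_n$; take $\lambda_0$ accordingly. We have $\En(h)\le Cr_n^2$ because $k\le d$. Apply Lemma~\ref{lem:adv} to the exact adversary for $m_n$, for which $\tilde\epsilon=\epsilon$. With Lemma~\ref{lem:class}, it shows that $R_n(\nu^*)$ changes by at most $Cr_n^2$. Theorem~\ref{thm:oracle} gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We take $m(\cdot,a)=f$ for every action, so that $m^\pi=f$, and write $V(f)$ for the value. We construct functions whose $C^\beta$ norms are bounded uniformly in $n$, and rescale them at the end. Write $u_f=u_{f,1/2}$, $T_f=T_{f,1/2}$ and $z=(z_1,z')$. Let $\mathbb B(y,\rho)$ denote a ball. Comparison with $z=x$ shows that $|T_f(x)-x|\le2\Lip(f)$. Put
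\[
b=n^{-1/(2\beta+d)},\qquad\kappa=b^{\beta-2},\qquad\alpha=\kappa b^2/32,\qquad J=\lceil\log n\rceil.
\]

\emph{Step 1: a base function.} After a translation, $\mathbb B(0,10\rho)\subset\X$ for some $\rho>0$. Fix $y$ with $|y|=6\rho$. Let $H$ be smooth and supported in $\mathbb B(y,3\rho)$, with $\Lip(H)\le\rho/4$ and constant gradient $v\ne0$ on $\mathbb B(y,2\rho)$. Set $\epsilon_0=|v|^2P(\mathbb B(y,\rho))$.

Let $\Psi$ be smooth, even and convex, with $\Psi=0$ on $[-\frac14,\frac14]$ and $\Psi'(r+1)=\Psi'(r)+1$. For example, $\Psi'$ can be a mollification of rounding to the nearest integer. Then $\Psi(r)-r^2/2$ is periodic, and $\Psi(r)\le Cr^2$. Put $\psi(r)=\kappa b^2\Psi(r/b)$, so that $\psi(r)\le r^2/2$ for large $n$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$ and $\Lip(\zeta)\le C/\ell$, equal to one on $[-2\ell,2\ell]^d$ and zero outside $[-3\ell,3\ell]^d$. For $t\in[0,1]$, define
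\[
f_0(z)=\zeta(z)\big(z_1^2/2-\psi(z_1)\big)+tH(z).
\]
Its $C^\beta$ norm is bounded, since $\kappa b^2=b^\beta$. The first term is $C\ell$-Lipschitz. Fix $\ell$ so small that $C\ell<\min\{\rho/8,\sqrt\epsilon/2\}$ and $\zeta$ is supported in $\mathbb B(0,\rho)$.

No point then moves by more than $\rho/2$, and $T_{f_0}(x)=x+tv$ on $\mathbb B(y,\rho)$. The transport cost of $T_{f_0}$ is continuous in $t$. It is below $\epsilon$ for $t<2\sqrt\epsilon/\rho$, and at least $\epsilon_0$ for $t=1$. Choose $t\in[2\sqrt\epsilon/\rho,1]$ so that it equals $\epsilon$.

\emph{Step 2: bumps with additive, one-sided effects.} Choose $M=\lfloor b^{-d}J^{-5}\rfloor$ distinct points $z^j\in b\mathbb Z^d\cap[-\ell,\ell]^d$. Let $\xi$ be smooth, with values in $[0,1]$, supported in $[-\frac18,\frac18]^d$, and equal to one on $[-\frac1{16},\frac1{16}]^d$. For $\theta\in[-1,1]^M$, put
\[
\xi_j(z)=\xi\big((z-z^j)/b\big),\qquad f_\theta=f_0+\alpha\sum_j\theta_j\xi_j.
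\]
These functions have bounded $C^\beta$ norm, and are $\rho/4$-Lipschitz for large $n$. Define the optimality gap and the gain from bump $j$ by
\[
\Gamma(x,z)=u_{f_0}(x)-f_0(z)+\tfrac12|x-z|^2\ge0,\qquad
G_j(x,\theta_j)=\max_{z\in\operatorname{supp}\xi_j}\big[\alpha\theta_j\xi_j(z)-\Gamma(x,z)\big]_+.
\]
Where $\zeta=1$, the objective $f_0(z)-\frac12|x-z|^2$ equals
\begin{equation}\label{eq:ideal}
x_1z_1-\psi(z_1)-\tfrac12|x'-z'|^2-\tfrac12x_1^2.
\end{equation}
Also $\psi'$ equals the constant $s_j=\kappa z_1^j$ within $b/4$ of $z^j_1$. Starting from $z\in\operatorname{supp}\xi_j$, we may move $z_1$ by $\pm b/8$, or move $z'$ toward $x'$ by at most $b$. This shows that
\[
\Gamma(x,z)\ge\max\big\{|x_1-s_j|\,b/8,\ \tfrac12\min(|x'-z'|,b)^2\big\}.
\]
Hence $G_j(\cdot,\theta_j)$ vanishes outside the box
\[
E_j=\{x:\ |x_1-s_j|<\kappa b/4,\ \ \|x'-(z^j)'\|_\infty<b/2\}.
\]
These boxes are disjoint. Unless $x_1$ equals some $s_j$, the maximizers for $f_0$ lie outside all the bumps. Therefore
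\begin{equation}\label{eq:add}
Pu_{f_\theta}=Pu_{f_0}+\sum_j\varphi_j(\theta_j),\qquad\varphi_j(\theta_j)=PG_j(\cdot,\theta_j).
\end{equation}

Let $x\in E_j$. On $\mathbb B(0,3\rho)$, which contains its maximizers, the objective is at most \eqref{eq:ideal}. The maximizers of \eqref{eq:ideal} are the points $(z_1,x')$ with $\psi'(z_1)=x_1$. They have $|z_1-z_1^j|\le b$, so they lie where $\zeta=1$ and are exactly the maximizers for $f_0$. Convexity of $\psi$ now gives $\Gamma(x,(z_1^j,x'))\le|x_1-s_j|\,b$.

For $r\in[0,1]$, it follows that $G_j(x,r)\ge\alpha r/2$ whenever $|x_1-s_j|\le\alpha r/(2b)$ and $\|x'-(z^j)'\|_\infty\le b/16$. The density $p$ is bounded above and below on $\mathbb B(0,10\rho)$. With $S=\kappa^2b^{d+2}$, the continuous functions $\varphi_j$ thus satisfy
\begin{equation}\label{eq:phi}
\varphi_j=0\ \text{ on }[-1,0],\qquad cSr^2\le\varphi_j(r)\le CS\ \text{ for }r\in[0,1].
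\end{equation}

\emph{Step 3: restoring the budget.} Up to a null set, $T_{f_\theta}$ differs from $T_{f_0}$ only on $\bigcup_jE_j$. This set has mass $O(\kappa J^{-5})$, and the difference there is $O(b)$. So $T_{f_\theta}$ has transport cost $\epsilon+O(\kappa bJ^{-5})$.

On $\mathbb B(y,\rho)$, replace the displacement $tv$ by $(1+r)tv$, with $r=O(\kappa bJ^{-5})$ chosen to make the cost exactly $\epsilon$. Since $f_\theta$ is affine on $\mathbb B(y,2\rho)$, this lowers the mean of $f_\theta(T(X))-\frac12|T(X)-X|^2$ by $O(r^2)$. The new map gives a lower bound on $V(f_\theta)$, and $\lambda=1/2$ in \eqref{eq:dual} gives an upper bound. By \eqref{eq:add}, uniformly in $\theta$,
\begin{equation}\label{eq:Vtheta}
V(f_\theta)=\epsilon/2+Pu_{f_0}+\sum_j\varphi_j(\theta_j)+O(\kappa^2b^2J^{-10}).
\end{equation}

These instances belong to the stated class. First, $V(f_\theta)=\E f_\theta(T_{f_\theta}(X))+o(1)$, and $T_{f_\theta}$ sends $\mathbb B(y,\rho)$ to points where $f_\theta\le\max f_\theta-t|v|\rho/2$. The maximum is attained in $\mathbb B(0,10\rho)$, so the policy is $\Delta$-informative for a fixed $\Delta$. Second, $f_\theta$ vanishes near $\partial\X$. For any $\lambda>0$, a boundary point $z\ne x$ can therefore be improved by moving it toward $x$. Hence $k=0$.

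\emph{Step 4: two priors.} Suppose that a polynomial of degree at most $J$ approximates $\varphi_j$ within $\eta$ on $[-1,1]$. By \eqref{eq:phi}, it is bounded by $\eta$ on $[-1,0]$. By the extremal property of Chebyshev polynomials, its modulus at $J^{-2}$ is at most $\eta\cosh(J\operatorname{arccosh}(1+2J^{-2}))\le4\eta$. Thus $5\eta\ge cSJ^{-4}$.

By the duality between best approximation and moment matching \citep{lepski1999}, there are two distributions on $[-1,1]$ with the same first $J$ moments whose means of $\varphi_j$ differ by twice the best approximation error. Label them so that the second has the larger mean, and take products over $j$. Under the two resulting priors, the means of $\sum_j\varphi_j(\theta_j)$ differ by at least
\[
cMSJ^{-4}\ge c'\kappa^2b^2J^{-9}=c'n^{-2s}J^{-9}.
\]
The standard deviations are $O(S\sqrt M)$. Both they and the remainder in \eqref{eq:Vtheta} are of smaller order than this gap.

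Finally, multiply all the $f_\theta$ by a small constant $c_*$, so that their norms are at most $L$. This multiplies the values by $c_*$ and leaves the worst-case laws unchanged. Given the contexts, the data reduce to independent statistics $N(\tau_j\theta_j,1)$, where $\tau_j^2=c_*^2\alpha^2\sigma^{-2}\sum_i\xi_j(X_i)^2$. Since $nb^{2\beta+d}=1$, Chernoff's bound gives $\max_j\tau_j\le1$ with probability tending to one, if $c_*$ is small.

Consider two mixtures of $N(\cdot,1)$ whose mixing laws are supported in $[-1,1]$ and share $J$ moments. Their Hermite expansions show that they are within $(\sum_{i>J}1/i!)^{1/2}$ in total variation. This is $o(1/M)$. So the two laws of the data are within $o(1)$ in total variation, while the values concentrate at points separated by $c''n^{-2s}J^{-9}$. Under one of the priors, every estimator errs by a quarter of this separation with probability at least $1/2-o(1)$. \qed

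\section{Proofs for Off-Policy Learning}\label{app:learn}
\subsection{Proof of Theorem~\ref{thm:learn}}
The event in Lemma~\ref{lem:class}(iii) does not depend on the policy. Fix $\pi\in\Pi$. If $\hat\lambda\ge\lambda_0$, Lemma~\ref{lem:adv} gives $V(\pi)-\Lambda\le Cr_n^2$. One-sided tail bounds for the second and fourth terms of \eqref{eq:decomp} then give
\[
V(\pi)\le\hat V(\pi)+(L+\sigma\sqrt{2t})\hat R(\pi)+C\big(r_n^2+\sqrt{t/n}\big).
\]
This fails with probability at most $2e^{-t}+2e^{-cn}\le4e^{-t}$. By a union bound, it holds for all of $\Pi$ outside an event of probability $\delta/2$. The definition of $\hat\pi$ yields
\[
V(\hat\pi)-V(\pi^*)\le\hat V(\pi^*)-V(\pi^*)+(L+\sigma\sqrt{2t})\hat R(\pi^*)+C\big(r_n^2+\sqrt{t/n}\big).
\]
Put $\rho_n=n^{-\beta/(2\beta+k(\pi^*))}+r_n^2$. Apply Theorem~\ref{thm:oracle} and \eqref{eq:Rhat} to $\pi^*$ at level $\delta/2$. They give $\hat V(\pi^*)-V(\pi^*)\le C\log(2/\delta)\rho_n$ and $\hat R(\pi^*)\le C\sqrt{\log(2/\delta)}\,\rho_n$. Since $\log(2/\delta)\le t$ and $\rho_n\ge n^{-1/2}$, the result follows. \qed

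\end{document}
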